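# Hash keys multiply: optimal error trade-offs in blocking for de-duplication

Claude

*Autonomous unpublished manuscript*

***Abstract*—Kushagra, Saxena, Ilyas and Ben-David [1] generate candidate duplicates from $s$ partitions of the data. A pair within distance $\lambda$ may be missed with probability $\epsilon$, and a pair beyond distance $c\lambda$ may become a candidate with probability $\epsilon'$. Their definition allows the partitions to depend on one another, but their construction draws them independently. We ask what the best possible scheme achieves. Suppose that each record is stored under $u$ keys and looks up $v$ keys, and let $m=uv\ge2$. For Euclidean data of unbounded dimension, we prove that the smallest achievable gap $c$ is $G\sqrt{\ln(1/\epsilon\epsilon')}$, where $G=\min\{\epsilon^{-1/m},\epsilon'^{-1/(2m-2)}\}$, up to a factor polynomial in $m$ and $\ln 2G$. In $\mathbf R^D$, both errors can be removed if and only if $uv\ge D+1$. For gaps above a polylogarithmic threshold, we also determine the optimal number of partitions up to a constant factor, for Euclidean, angular and Jaccard distance.**

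***Index Terms*—De-duplication, blocking, locality sensitive hashing, multi-probe hashing, lower bounds**

## I. Introduction

A de-duplication system cannot compare all pairs of records. Instead it gives each record a few keys and examines only the pairs that share a key. This step is called blocking. The number of keys determines the size of the index, and a duplicate pair with no common key is never seen again.

In [1], blocking is used to sample duplicate pairs, which then serve to select a clustering. Definition 7 of [1] asks for $s$ random partitions with two properties. A near pair should share a block in some partition with probability $1-\epsilon$. A pair that is $c$ times farther apart should do so with probability at most $\epsilon'$. The construction in [1] repeats one hash function independently. Independent repetition forces $\epsilon\ge(8c)^{-s}$, so each key adds at most one to the exponent of the miss probability.

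The definition does not require independence. This raises the question studied here: *with a given number of keys per record, which triples $(\epsilon,\epsilon',c)$ are achievable?*

We answer it in a model where a record is stored under $u$ keys and looks up $v$ keys. The answer depends on the product $uv$. Fix $u,v$ and consider Euclidean data. Up to logarithmic factors, one can achieve either of the following.

- A miss probability of $c^{-uv}$, with far pairs linked with probability below every power of $c$.
- A probability of $c^{-(2uv-2)}$ of linking a far pair, with a miss probability below every power of $c$.

No scheme beats both exponents at once. For example, with three stored keys and three lookups the optimal miss exponent is nine, whereas three independent tables give three. Thm. 13 proves this for all parameter values. It also shows that the smaller of the two errors costs the square root of its logarithm.

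The same product governs error-free blocking (Thm. 14). Such blocking is possible in $\mathbf R^D$ exactly when $uv\ge D+1$. On $n$-point metrics its optimal gap has exponent exactly $1/(uv)$. Finally, Thm. 15 returns to the partitions of [1] and finds their optimal number when the gap is at least polylogarithmic.

### A. Related Work

Locality sensitive hashing is due to Indyk and Motwani [2]. O'Donnell, Wu and Zhou [3] proved the optimal lower bound on the exponent of a single table. Multi-probe hashing [4] already uses the distance to a bucket boundary to choose lookups. Trade-offs between storage and lookups are determined in [5], and correlated tables are used to remove misses in [6], [7]. The results of [5]–[7] concern a fixed gap and polynomially many keys. They do not determine what a fixed number of keys can do.

The cases $u=1$ and $v=1$ of our criterion $uv\ge D+1$ are known. They correspond to Lebesgue's covering theorem, to Chan's shifted grids [8], and to rounding schemes with $D+1$ colours or neighbouring cells [9], [10].

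The closest recent work is on covering an $n$-point metric by $k$ trees. Following [11], Chen, Huang, Tan and Xu [12] proved a distortion lower bound of $\Omega_k(n^{1/(k-1)^2})$ for $k\ge3$ by topological methods. Petruschka, Petruschka and Tzalik [13] converted Ramsey covers with $k$ trees into covers with $O(\sqrt k)$ trees, matching that exponent up to a constant factor. A quadratic saving from covering pairs is therefore already known, and the square root in Thm. 15 is its counterpart for hashing. To our knowledge, the exact product $uv$, the second exponent $2uv-2$ and the full trade-off of Thm. 13 are new.

We borrow several ideas. Intersecting a whole row with one representative from each row is the grid quorum system of [14]. Hashing to the largest of many Gaussians appears in [15]. Studying collision probability as a function of noise follows [3], and applying complex analysis in the time variable is familiar from heat kernel estimates [16].

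## II. Preliminaries

Let $(X,d)$ be a metric space. The letter $C$ denotes a sufficiently large absolute constant, which may change from line to line.

**Definition 1** ($(u,v)$-scheme)**.** *A $(u,v)$-scheme assigns to each $x\in X$ a set $W(x)$ of at most $u$ stored keys and a set $R(x)$ of at most $v$ lookup keys. The maps $W,R$ may be random. An ordered pair $(x,y)$ is* linked *if $W(x)\cap R(y)\ne\emptyset$, and* missed *otherwise.*

Any $s$ partitions form an $(s,s)$-scheme, in which $W(x)=R(x)$ lists the blocks containing $x$.

**Definition 2** (Tightness, after [1])**.** *Fix a threshold $\lambda>0$ and a gap $c\ge1$. A pair is* near *if $d(x,y)\le\lambda$, including the case $x=y$. It is* far *if $d(x,y)>c\lambda$. A scheme is $(\epsilon,\epsilon')$-tight if each near pair is missed with probability at most $\epsilon$ and each far pair is linked with probability at most $\epsilon'$. A deterministic $(0,0)$-tight scheme is* error-free.

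Our constructions use hash functions that also report how safely a record lies inside its bucket.

**Definition 3** (Margin hash)**.** *A margin hash consists of a function $h$ on $X$ and a margin $g:X\to[0,\infty)$. A pair $(x,y)$ is* regular *for it if both of the following hold.*

- *$|g(x)-g(y)|\le1$.*
- *If $h(x)\ne h(y)$, then $g(x)\le1$ and $g(y)\le 1$.*

## III. Blocking with a Key Budget

Throughout, $m=uv\ge2$ and $\epsilon,\epsilon'\in(0,\frac14]$. We write
$$G=G(\epsilon,\epsilon')=\min\{\epsilon^{-1/m},\ \epsilon'^{-1/(2m-2)}\},\qquad \ell=\ln\frac1{\epsilon\epsilon'}.$$

**Definition 4** (Optimal gap)**.** *Let $c^*(u,v,\epsilon,\epsilon')$ be the infimum of the gaps $c$ such that, for every $D$, Euclidean $\mathbf R^D$ has an $(\epsilon,\epsilon')$-tight $(u,v)$-scheme. Here schemes are measurable and use countably many keys.*

### A. Relation to de-duplication

The index of a scheme has at most $u|X|$ entries, and joining the data with itself takes at most $v|X|$ lookups. The error $\epsilon$ bounds the bias that blocking adds to the sampler of [1]. The error $\epsilon'$ and the gap control how many useless candidates are examined. We count keys, and do not optimize the time needed to compute them.

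### B. Solution strategy

For the upper bound, we arrange $m$ margin hashes in a rectangle. A regular pair is then missed only if all $m$ margins are small.

For the lower bound, we label each point of an $m$-dimensional grid by a key that is common in a window around it. At most $m$ such labels can meet, so one of them must cross the grid. This gives both exponents. The factor $\sqrt\ell$ comes from a separate fact: under Gaussian noise, the miss probability of any scheme is a bounded analytic function of the noise level.

## IV. Schemes with Dependent Keys

**Algorithm 1:** Keys from a rectangle of hashes

> **Input:** A record $x$ and margin hashes $(h_i,g_i)$, $1\le i\le m$, arranged in $u$ rows of length $v$.
> **Output:** $W(x)$ and $R(x)$.
> 1. The key of index $i$ is $(i,h_i(x))$. Break all ties by index.
> 2. For each row, put into $W(x)$ the key whose margin $g_i(x)$ is largest in that row.
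> 3. Find the row containing the largest of all $m$ margins. Put all its keys into $R(x)$.

**Lemma 5.** *In Alg. 1, $|W(x)\cap R(y)|\le1$ for all $x,y$. If $(x,y)$ is regular for all the hashes and some margin of $y$ exceeds $2$, then $(x,y)$ is linked.*

*Proof.* The set $R(y)$ lies in one row, and $W(x)$ has one key from that row. This proves the first claim. Let $i$ be the index of the largest margin of $y$, and let $j$ be the index that $x$ selects in the same row. Then
$$g_j(x)\ge g_i(x)\ge g_i(y)-1>1.\tag{1}$$
Regularity gives $h_j(x)=h_j(y)$. □

### A. Trading misses for far links

The *overflow variant* of Alg. 1 makes two changes. The hash $h_m$ is constant, with margin $g_m\equiv3$. After the algorithm has run, the key of index $m$ is deleted from $W(x)$ and $R(x)$ unless all margins of $x$ are at most $5$.

**Lemma 6.** *The overflow variant links every pair that is regular for the other $m-1$ hashes.*

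*Proof.* Since $g_m(y)=3$, Lemma 5 gives a link before the deletion, through the index $j$ in Eqn. 1. If $j\ne m$, the link survives. If $j=m$, then Eqn. 1 gives $g_i(y)\le4$. All margins of $y$ are then at most $4$ and all margins of $x$ are at most $5$. Neither record deletes the key. □

### B. Using partitions only

In the model of [1], a record has only one key in each partition. Let $k$ be a power of two, and index $8k$ partitions by a binary vector space. Choose $k$ distinct nonzero vectors, called rows. For each row $a$, let $T_a=\{j:a\cdot j=1\}$. Then $|T_a|=4k$, and $|T_b\setminus T_a|=2k$ for $b\ne a$.

**Algorithm 2:** Keys for $8k$ partitions

> **Input:** A record $x$ and $4k^2$ margin hashes $(h_{aj},g_{aj})$, one for each row $a$ and $j\in T_a$.
> **Output:** The block of $x$ in each partition.
> 1. Let $\sigma_a(x)$ be the $k$-th smallest margin in row $a$. The *home* of $x$ is a row $a$ maximizing it.
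> 2. In each partition $j\in T_a$, use the key $(a,h_{aj}(x))$.
> 3. For each other row $b$ in turn, choose an unused $j\in T_b\setminus T_a$ with $g_{bj}(x)\ge\sigma_b(x)$. Use the key $(b,h_{bj}(x))$ there.
> 4. In the remaining partitions, $x$ is a singleton.

**Lemma 7.** *Alg. 2 is well defined. If $(x,y)$ is regular for all the hashes and fewer than $k^2$ margins of $x$ are at most $2$, then $x$ and $y$ share a block.*

*Proof.* Step 3 has $2k$ candidates. Fewer than $k$ have too small a margin and fewer than $k$ are already used, so a choice exists.

Some row has fewer than $k$ margins of $x$ that are at most $2$. Hence the home $a$ of $x$ has $\sigma_a(x)>2$, and so $\sigma_a(y)>1$. Whatever its own home, $y$ uses the key $(a,h_{aj}(y))$ in some partition $j\in T_a$ with $g_{aj}(y)\ge\sigma_a(y)$. By regularity, $x$ has the same key there. □

### C. Margin hashes for Euclidean data

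The following lemma is proved in Appendix A.

**Lemma 8.** *Let $p,\eta,\eta'\in(0,\frac12]$ and $c\ge Cp^{-1}\sqrt{\ln\frac1p\,\ln\frac1\eta\,\ln\frac1{\eta'}}$. For every $D$, there is a random margin hash on Euclidean $\mathbf R^D$ with these properties.*

1. *Each near pair is regular with probability at least $1-\eta$.*
2. *Each $x$ satisfies $\mathbf P[g(x)\le5]\le p$.*
3. *Each far pair satisfies $\mathbf P[h(x)=h(y)]\le\eta'$ and $\mathbf P[g(x)\le5,\ g(y)\le5]\le2p^2$.*

### D. Sampling candidate pairs

The sampler of [1] corrects by rejection for pairs that lie in several blocks. This is the source of the factor $s^2$ in its running time. Alg. 1 needs no such correction.

**Lemma 9.** *Given the keys that either variant of Alg. 1 assigns to a finite dataset, and pre-processing linear in their number, a uniformly random linked pair of distinct records (if one exists) can be drawn in constant expected time.*

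*Proof.* Let $A_\kappa$ and $B_\kappa$ be the records that store and look up the key $\kappa$. By Lemma 5, the sets $A_\kappa\times B_\kappa$ partition the linked pairs. Use an alias table to draw $\kappa$ with weight $|A_\kappa||B_\kappa|-|A_\kappa\cap B_\kappa|$. Then draw from $A_\kappa\times B_\kappa$ until the two records differ. When the weight is positive, each attempt succeeds with probability at least $\frac12$. □

## V. Key Complexity of Blocking

The lower bounds use three lemmas, proved in Appendix B. Set $w=3m^3$. For an integer $N\ge1$, let $Z=\{0,\dots,N\}^m$ and $B=\{0,\dots,N+w-1\}^m$. The *window* of $z\in Z$ is $z+\{0,\dots,w-1\}^m\subseteq B$.

**Lemma 10.** *Suppose that a deterministic $(u,v)$-scheme on $B$ links all pairs at $\ell_\infty$-distance less than $w$. Then there are a key $\kappa$ and a coordinate $i$ with the following property. For every $j\in\{0,\dots,N\}$, some $z\in Z$ with $z_i=j$ looks up $\kappa$, and some point in its window stores $\kappa$.*

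**Lemma 11.** *Let $N\ge4w$. Suppose that a random $(u,v)$-scheme on $B$ misses each pair at $\ell_\infty$-distance less than $w$ with probability at most $\epsilon_1$, and links each pair at $\ell_\infty$-distance at least $N/4$ with probability at most $\epsilon_2$. Then $G(\epsilon_1,\epsilon_2)\le8wN$.*

For a scheme on $\mathbf R^D$, let $q(t)$ be the probability that it misses a pair of standard Gaussian vectors with coordinatewise correlation $e^{-t}$. The next lemma exchanges a very small error for a smaller gap.

**Lemma 12.** *Let $c>c^*(u,v,\epsilon,\epsilon')$ and $\delta\in(0,\frac12)$. There are a $(u,v)$-scheme on some $\mathbf R^D$, numbers $0<t_0<t_1$, and errors $\epsilon_1\in\{2\epsilon,\delta\}$ and $\epsilon_2\in\{2\epsilon',\delta\}$ such that*
$$q\le\epsilon_1\text{ on }[0,t_0],\qquad 1-q\le\epsilon_2\text{ on }[t_1,\infty),\qquad \frac{t_1}{t_0}\le\frac{64c^2\ln(2^{m+1}/\delta)}{\ell}.$$

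**Theorem 13** (Optimal trade-off)**.** *For all $u,v$ with $m=uv\ge2$ and all $\epsilon,\epsilon'\in(0,\frac14]$,*
$$\frac{G\sqrt\ell}{Cm^7\sqrt{\ln2G}}\ \le\ c^*(u,v,\epsilon,\epsilon')\ \le\ Cm\ln(2G)\;G\sqrt\ell .$$

*Proof.* For the upper bound, draw independent hashes from Lemma 8 with $p=1/(2G)$, $\eta=\epsilon/(2m)$ and $\eta'=\epsilon'/(2m)$.

If $G=\epsilon^{-1/m}$, use Alg. 1. By Lemma 5, a near pair is missed with probability at most $m\eta+p^m\le\epsilon$. A far pair is linked with probability at most $m\eta'\le\epsilon'$.

Otherwise $G=\epsilon'^{-1/(2m-2)}$, and we use the overflow variant. By Lemma 6, a near pair is missed with probability at most $m\eta\le\epsilon$. A link through the constant key requires the other $m-1$ margins of both records to be at most $5$. So a far pair is linked with probability at most
$$m\eta'+(2p^2)^{m-1}=\epsilon'/2+2^{-(m-1)}\epsilon'\le\epsilon'.$$

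In both cases, one of $\ln\frac1\eta$ and $\ln\frac1{\eta'}$ is $O(m\ln2G)$, and the other is $O(m\ell)$. Thus the stated gap satisfies the condition of Lemma 8.

For the lower bound, take any $c>c^*$ and apply Lemma 12 with $\delta=(2G)^{-2m}$. Then
$$G(\epsilon_1,\epsilon_2)\ge G/2\qquad\text{and}\qquad t_1/t_0\le Cc^2m\ln(2G)/\ell.$$
Let $N=\lceil4w\sqrt{mt_1/t_0}\rceil\ge4w$. Map $B$ into $\mathbf R^D$ by $D$ independent centred Gaussian processes, each with covariance $e^{-t(z,z')}$, where
$$t(z,z')=\frac{t_0\|z-z'\|_2^2}{mw^2}.$$
Composing this map with the scheme gives a random scheme on $B$, which misses $(z,z')$ with probability $q(t(z,z'))$. Pairs at $\ell_\infty$-distance less than $w$ have $t\le t_0$. Pairs at $\ell_\infty$-distance at least $N/4$ have $t\ge t_1$. Lemma 11 now gives
$$G/2\le8wN\le64w^2\sqrt{mt_1/t_0}\le Cm^7c\sqrt{\ln(2G)/\ell}.\qquad\square$$

**Theorem 14** (Error-free blocking)**.**

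*(a) A $D$-dimensional normed space has an error-free $(u,v)$-scheme with some finite gap if and only if $uv\ge D+1$. For the $\ell_\infty$ norm, gap $5uv$ then suffices.*

*(b) Every metric on $n\ge2$ points has, at every threshold, an error-free $(u,v)$-scheme with gap $Cn^{1/m}\ln n$. Some metric on at most $n$ points requires gap at least $n^{1/m}/(3m^3)-3$.*

*Proof.* (a) Norms on $\mathbf R^D$ are equivalent, so it suffices to consider $\ell_\infty$. Let $\lambda=1$. As in [8], let $h_i(x)$ be the cell containing $x$ in the grid of side $5m$ shifted by $5i(1,\dots,1)$. Let $g_i(x)$ be the distance from $x$ to the walls of that grid. Every near pair is regular.

Parallel walls of different grids are at least $5$ apart. So each coordinate of $x$ is within distance $2$ of a wall in at most one grid. If $m>D$, some margin therefore exceeds $2$, and Lemma 5 applies. Linked points lie in a common cell of side $5m$.

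If $D\ge m$, rescale so that $\lambda=w$ and restrict the scheme to $B$. Lemma 10, with $j=0$ and $j=N$, gives a linked pair at distance more than $N-w$. Since $N$ is arbitrary, no finite gap is possible.

(b) Draw $m$ independent partitions from Thm. 20 with $\Delta=c\lambda$. Let $h_i(x)$ be the block of $x$. Let $g_i(x)$ be its distance to the complement of that block, divided by $\lambda$ and truncated at $3$. Every near pair is regular. For the stated gap, $\mathbf P[g_i(x)\le2]\le(2n)^{-1/m}$. So with probability at least $\frac12$, every point has a margin above $2$. Fix such an outcome and use Alg. 1.

For the lower bound, take $B$ with the $\ell_\infty$ metric, $N=\lfloor n^{1/m}\rfloor-w$ and $\lambda=w$. We may assume $N\ge1$, since otherwise the claim is trivial. As in (a), $c\ge(N-w)/w$. □

We now return to partitions. The two distances used for hashing in [1] are angular distance and Jaccard distance.

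**Theorem 15** (Number of partitions)**.** *Consider Euclidean, angular or Jaccard distance, and let $c\ge(C\ell)^5$. Let $s^*$ be the least number of partitions that gives an $(\epsilon,\epsilon')$-tight scheme with gap $c$, at every threshold and for every dimension or finite token set. Let $\bar\epsilon=\max\{\epsilon,\epsilon'\}$. Then*
$$s^*=\Theta\left(1+\sqrt{\frac{\ln(1/\bar\epsilon)}{\ln c}}\right).$$
*Independent, identically distributed partitions require $s\ge\ln(1/\epsilon)/\ln(8c)$, at every gap $c\ge1$.*

*Proof.* For the upper bound, Lemma 16(a) shows that it suffices to achieve Euclidean gap $\sqrt c$. Let $k$ be the least power of two with $c^{-k^2/8}\le\bar\epsilon/2$. Set $p=c^{-1/4}$ and $\eta=\eta'=\epsilon\epsilon'/(8k^2)$. Since $\ln\frac1\eta=O(\ell)$, Lemma 8 applies at gap $\sqrt c$. Run Alg. 2 on independent hashes from that lemma.

Call a record *exposed* if at least $k^2$ of its margins are at most $3$. This has probability at most $2^{4k^2}p^{k^2}\le c^{-k^2/8}\le\bar\epsilon/2$. By Lemma 7, if a pair is regular for all hashes and is missed, then both its records are exposed. Irregularity contributes at most $\epsilon/2$ to the miss probability. Hash collisions contribute at most $\epsilon'/2$ to the probability of a far link.

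If $\bar\epsilon=\epsilon$, we are done. Otherwise add one partition in which the exposed records form a single block and all others are singletons. Now no regular pair is missed, and the probability of a far link grows by at most $\epsilon'/2$. Hence $s^*\le8k+1$.

For the lower bound, we may assume $s\ge2$. View the partitions as an $(s,s)$-scheme, so that $m=s^2$. Take $N=\lceil9mwc\rceil$ and embed $B$ by Lemma 16(b), with $\lambda=2mw\gamma$. Pairs at $\ell_\infty$-distance less than $w$ are near, and pairs at $\ell_\infty$-distance at least $N/4$ are far. Lemma 11 gives
$$\bar\epsilon^{-1/(2m)}\le G\le Cm^7c.$$
If $m\le\ell$, then $m\le c$, and this implies $m=\Omega(\ln(1/\bar\epsilon)/\ln c)$. If $m>\ell$, the same bound is immediate.

For independent partitions, embed a path with $\lceil3c\rceil$ steps by Lemma 16(b), so that consecutive points are near and the ends are far. One partition separates the ends with probability at least $\frac34$. It therefore separates some fixed consecutive pair with probability at least $1/(8c)$. All $s$ partitions separate that pair with probability at least $(8c)^{-s}$. □

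## VI. Conclusion

For Euclidean data, the power of a blocking scheme is governed by the product of its stored keys and its lookups. This product gives both error exponents and the largest dimension in which errors can be avoided.

Three questions remain open here. For Jaccard distance, Lemmas 11 and 16 place the optimal gap between $G/(Cm^7)$ and the square of the upper bound in Thm. 13, so the exponents are determined only within a factor of two. For partitions, we have not found the best constant in Thm. 15. That theorem also does not cover gaps as small as the $2\ln(1+1/\epsilon)$ used in [1].

## Appendix

### A. Hash functions and embeddings

**Proof of Lemma 8.** Let $M=\lceil(C_0/\eta')^4\rceil$ for a large absolute constant $C_0$. Take independent centred Gaussian processes $\xi_1,\dots,\xi_M$ on $\mathbf R^D$ with covariance
$$\rho(x,y)=\exp\left(-\ln(e/p)\,\frac{\|x-y\|^2}{c^2\lambda^2}\right).$$
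Let $h(x)$ be the index of the largest $\xi_j(x)$. Let $\Gamma(x)$ be the difference between the largest and second largest values. Set $\tau=p/(10\sqrt{2\ln M})$ and $g=\Gamma/\tau$.

*Property 1.* For a near pair, write $\theta^2=1-\rho\le\ln(e/p)/c^2$. We have $\xi(y)=\rho\,\xi(x)+\sqrt{1-\rho^2}\,\zeta$, where $\zeta$ is standard Gaussian and independent of $\xi(x)$. With probability at least $1-\eta/2$, each of the two leading indices $j$ of $x$ therefore satisfies
$$|\xi_j(y)-\xi_j(x)|\le\theta^2\sqrt{2\ln(8M/\eta)}+2\theta\sqrt{\ln(16/\eta)}\le\tau/2.$$
The last inequality follows from the bound on $c$ and from $\ln M=\Theta(\ln\frac1{\eta'})$. By symmetry, the same holds for the two leading indices of $y$.

Suppose that both events occur. The largest and second largest values each change by at most $\tau/2$ between $x$ and $y$, so $|g(x)-g(y)|\le1$. If $i=h(x)$ differs from $j=h(y)$, then
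$$\Gamma(x)+\Gamma(y)\le\xi_i(x)-\xi_j(x)+\xi_j(y)-\xi_i(y)\le\tau.$$
Hence the pair is regular.

*Property 2.* Let $\varphi,\Phi$ be the standard normal density and distribution function, and let $Y$ be the maximum of $M$ independent standard normals. For $a>0$,
$$\mathbf P[\Gamma(x)>a]=M\int\varphi(z+a)\Phi(z)^{M-1}dz=\mathbf E\,e^{-aY-a^2/2}\ge1-a\sqrt{2\ln M}-a^2/2.$$
Taking $a=5\tau$ gives the claim.

*Property 3.* A far pair has $0<\rho\le p/e$. By Thm. 19 and Property 2, both margins are at most $5$ with probability at most $p^{2/(1+\rho)}\le p^2e^{2\rho\ln(1/p)}\le2p^2$.

Let $a=\sqrt{1.8\ln M}$. If $h(x)=h(y)$, then either one of the two maxima is below $a$, or $\xi_j(x)+\xi_j(y)\ge2a$ for some $j$. The probability of this is at most
$$2e^{-M(1-\Phi(a))}+Me^{-a^2/(1+\rho)}=O(M^{-1/4}).$$
This is at most $\eta'$ when $C_0$ is large. □

**Lemma 16.** *(a) Euclidean schemes with gap $c$ in all dimensions give schemes with the same keys and errors for angular distance with gap $\pi c/2$, and for Jaccard distance with gap $c^2$.*

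*(b) For each of the three distances and each box $\{0,\dots,n\}^r$, there are an embedding $f$ and a scale $\gamma>0$ such that*
$$\gamma\|z-z'\|_\infty\le d(f(z),f(z'))\le2r\gamma\|z-z'\|_\infty.$$

*Proof.* (a) The angle between unit vectors lies between their Euclidean distance and $\pi/2$ times that distance. Jaccard distance is the probability that MinHash values differ [17]. Concatenating the indicator vectors of the MinHash value over all orderings of the tokens shows that its square root is a Euclidean distance.

(b) For Euclidean distance use the identity. For angular distance use the direction of $(1,\delta z)$, with $\delta$ small. For Jaccard distance use
$$f(z)=\{(i,j,\mathbf 1[j\le z_i]):1\le i\le r,\ 1\le j\le n\}.$$
If $b=\|z-z'\|_1$, the Jaccard distance is $2b/(rn+b)$, which lies between $b/(rn)$ and $2b/(rn)$. □

### B. Proofs of the lower bound lemmas

**Proof of Lemma 10.** Let $\mu_z(\kappa)$ be the fraction of the window of $z$ that stores $\kappa$. Then $\sum_\kappa\mu_z(\kappa)\le u$. Every point of the window stores one of the at most $v$ keys in $R(z)$. So we can label $z$ by a key $\kappa(z)\in R(z)$ with $\mu_z(\kappa(z))\ge1/v$.

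Call $z,z'$ adjacent if $\|z-z'\|_\infty\le1$. Their windows then overlap in a fraction at least $1-m/w$, so $|\mu_z(\kappa)-\mu_{z'}(\kappa)|\le m/w$ for every key. Suppose that pairwise adjacent points carry $m+1$ distinct labels. Evaluating these labels in the window of one of the points gives
$$u\ge(m+1)\left(\frac1v-\frac mw\right)=u+\frac1v-\frac{m(m+1)}w>u,$$
because $w=3m^3>vm(m+1)$. Hence pairwise adjacent points carry at most $m$ labels.

Split each label class into connected components under adjacency. Replace each component by the union of the closed cubes $z+[-\frac12,\frac12]^m$ around its points, intersected with $[0,N]^m$. These sets cover $[0,N]^m$. The cubes that contain a given point have pairwise adjacent centres, so no point lies in more than $m$ of the sets.

By Thm. 17, one of the sets meets two opposite faces, say in coordinate $i$. Its component contains points with $z_i=0$ and $z_i=N$. By connectedness it takes every value in between. The label of this component is the required key. □

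**Proof of Lemma 11.** The box $B$ has at most $(2N)^m$ points. It has at most $(4wN)^m$ ordered pairs at distance less than $w$. If $\epsilon_1(4wN)^m>\frac12$, then $\epsilon_1^{-1/m}\le8wN$ and we are done.

Otherwise, with probability at least $\frac12$ all these pairs are linked. On this event, take $\kappa$ and $i$ from Lemma 10. The values $j\ge3N/4$ give at least $N/4$ points that look up $\kappa$. The values $j\le N/4$ give at least $N/(4w)$ distinct points that store $\kappa$, since one point can serve at most $w$ values of $j$. These storing points have $i$-th coordinate at most $N/4+w\le N/2$.

Thus at least $N^2/(16w)$ pairs at distance at least $N/4$ are linked. Taking expectations,
$$(2N)^{2m}\epsilon_2\ge\frac{N^2}{32w}.$$
Since $m\ge2$ and $w\ge24$, this gives $\epsilon_2^{-1/(2m-2)}\le4\sqrt{32w}\,N\le8wN$. □

**Proof of Lemma 12.** Let $b=\min\{\epsilon,\epsilon'\}$. Choose $D$ so large that a chi-squared variable $\chi^2_D$ lies in $[D/2,2D]$ with probability at least $1-b$. Take a tight scheme on $\mathbf R^D$ with gap $c$, scaled so that $c^2\lambda^2=D/2$. A Gaussian pair with correlation $e^{-t}$ has squared distance $2(1-e^{-t})\chi^2_D$. Hence
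$$q(t)\le2\epsilon\ \text{ for }t\le\frac1{8c^2},\qquad1-q(t)\le2\epsilon'\ \text{ for }t\ge1.\tag{2}$$

Define two vectors, indexed by the finite sets $S$ of keys:
$$U_S(x)=\mathbf 1[S\subseteq W(x)],\qquad V_S(y)=(-1)^{|S|}\,\mathbf 1[S\subseteq R(y)].$$
By inclusion–exclusion, $\langle U(x),V(y)\rangle$ is the indicator that $(x,y)$ is missed. Also $\|U(x)\|^2\le2^u$ and $\|V(y)\|^2\le2^v$. Expand $U$ and $V$ in Hermite polynomials, apply Cauchy–Schwarz, and average over the scheme. This gives
$$q(t)=\sum_{k\ge0}q_ke^{-kt},\qquad\sum_k|q_k|\le2^{(u+v)/2}.$$
So $q$ and $1-q$ extend analytically to $\operatorname{Re}t>0$, where both are bounded by $A=2^{m+1}$.

Next, let $f$ be any analytic function on this half-plane with $|f|\le A$, and suppose that $|f|\le2b$ on a real interval $(0,r]$. Apply Thm. 18 to $F(z)=f(r\sqrt{1+z^2})$. As $z$ approaches the segment $(-i,i)$, the argument of $f$ approaches $(0,r]$. For real $t>r$, evaluating at $z=\sqrt{t^2/r^2-1}$ gives
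$$|f(t)|\le A(2b)^{\frac2\pi\arcsin(r/t)}\le A(2b)^{r/(2t)}.\tag{3}$$
Put
$$K=\frac{\ln(1/2b)}{2\ln(A/\delta)}\ge\frac{\ell}{8\ln(A/\delta)}.$$

If $K\le1$, then Eqn. 2 already proves the lemma, since $8c^2\le8c^2/K$. If $K>1$, then $2b\le\delta$, and Eqn. 3 gives $|f|\le\delta$ on all of $(0,Kr]$. There are two cases.

- If $b=\epsilon$, take $f=q$ and $r=1/(8c^2)$. Set $t_0=K/(8c^2)$, $t_1=1$ and $(\epsilon_1,\epsilon_2)=(\delta,2\epsilon')$.
- Otherwise take $f(t)=1-q(1/t)$ and $r=1$. Set $t_0=1/(8c^2)$, $t_1=1/K$ and $(\epsilon_1,\epsilon_2)=(2\epsilon,\delta)$.

In both cases $t_1/t_0=8c^2/K$. Finally, $\epsilon_1+\epsilon_2<1$, so the two intervals are disjoint and $t_0<t_1$. □

### C. Cited theorems

**Theorem 17** (Lebesgue's covering theorem [18])**.** *If finitely many closed sets cover an $m$-dimensional cube and none meets two opposite faces, then some point lies in at least $m+1$ of them.*

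**Theorem 18** (Two-constants theorem for a half-plane [19])**.** *Let $F$ be analytic on $\operatorname{Re}z>0$, with $|F|\le A$ for some $A\ge1$. Suppose that $\limsup|F|\le\beta\le1$ at every point of the boundary segment $(-i,i)$. Then $|F(z)|\le A\beta^{\frac2\pi\arctan(1/z)}$ for real $z>0$.*

**Theorem 19** (Gaussian hypercontractivity [20])**.** *Let $\xi,\xi'$ be standard Gaussian vectors with coordinatewise correlation $\rho\in[0,1]$. If a set $E$ has Gaussian measure at most $p$, then $\mathbf P[\xi\in E,\ \xi'\in E]\le p^{2/(1+\rho)}$.*

**Theorem 20** (Padded partitions [21])**.** *For every metric on $n\ge2$ points and every $\Delta>0$, there is a random partition into blocks of diameter at most $\Delta$ in which each ball of radius $r$ is split with probability at most $Cr\ln(n)/\Delta$.*
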